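# Approximately counting and sampling the E-admissible rankings of an interval-valued Plackett–Luce model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the strengths of a Plackett–Luce model are only known to lie in intervals, a cautious prediction consists of all E-admissible rankings, those that are most probable for some normalised strength vector. Adam, Van Camp, Destercke and Quost decide whether such a ranking exists with a given initial segment, and list these rankings in time polynomial in their number, which can be $n!$. For rational intervals, we give randomised algorithms that count these rankings within a factor $1\pm\varepsilon$ and sample them almost uniformly, in polynomial time regardless of their number. The initial segment may be replaced by any partial order. We then show that deciding whether a ranking is maximal is coNP-hard, even for coherent intervals. Unless NP = RP, the counting result does not extend from intervals to belief functions with focal sets of size at most two.

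## 1. Introduction

The Plackett–Luce model [16, 18] describes a distribution over the rankings of $n$ labels by one strength per label. When few preferences have been observed, it is safer to keep a set of strength vectors than to select one, and the prediction then becomes a set of rankings. E-admissibility and maximality are two standard ways of defining this set [21].

Such a prediction is only useful if it can be inspected. One would like to know how many rankings remain, what a typical one looks like, and how many would survive further preferences stated by the user. Enumeration cannot answer these questions when information is scarce, because the set is then very large.

The closest earlier work is that of Adam, Van Camp, Destercke and Quost [1], who introduced the imprecise model. For interval-valued strengths, their Propositions 1 and 2 decide whether a ranking is E-admissible and whether an initial segment has an E-admissible completion. These tests prune a search tree whose leaves are the E-admissible rankings. For maximality they give an outer approximation.

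We strengthen their result from deciding whether a branch of this tree is empty to approximating its number of leaves and drawing an almost uniform leaf, both in polynomial time (Theorem 1). Section 2 recalls the model and Section 3 presents the algorithms. Section 4 shows that maximality has no polynomial-time test unless P = NP (Theorem 2), and that the restriction to intervals matters. The two longest proofs are in Appendix A.

Our counting problem contains two classical ones, as Example 1 will show.

- **Linear extensions.** These can be sampled and approximately counted in polynomial time [2, 7, 11]; see [22] for a recent sampler. If the strengths did not have to sum to one, the compatible rankings would be the linear extensions of an interval order [19], whose exact counting is studied in [13].
- **Knapsack solutions.** These also admit approximation schemes [6, 17]; see [3] for recent work.

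Normalisation imposes two knapsack-like constraints on the linear extensions, and the results above do not cover this combination.

Several of our tools are borrowed. Karzanov and Khachiyan [11] bounded the conductance of adjacent transpositions by a geometric isoperimetric inequality. The inequality we use is due to Lovász and Vempala [15], and the convex function to which we apply it is a Lovász extension [14]. Exponential tilting followed by rejection is familiar from Boltzmann sampling [5], and the passage from sampling to counting follows [10]. Our contribution is a log-concave representation of the tilted rankings. It yields a single inequality that controls both the mixing time and the rejection rate.

## 2. The imprecise Plackett–Luce model

The labels are $1,\dots,n$, with $n\ge2$. A ranking is a permutation $\tau$, where $\tau(1)$ is the best label. Given positive strengths $v$, its probability is

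$$P_v(\tau)=\frac{\prod_i v_i}{D_v(\tau)},\qquad D_v(\tau)=\prod_{k=1}^n\ \sum_{j\ge k}v_{\tau(j)}. \tag{1}$$

Exchanging two adjacent labels changes only one factor of $D_v$, and the order with the stronger label first is the more probable one. Hence $\tau$ maximises $P_v$ if and only if

$$v_{\tau(1)}\ge\dots\ge v_{\tau(n)}. \tag{2}$$

Let $\Theta$ be a set of strength vectors. A ranking $\tau$ is *E-admissible* if (2) holds for some $v\in\Theta$. A ranking $\sigma$ *dominates* $\tau$ if $P_v(\sigma)>P_v(\tau)$ for all $v\in\Theta$, and $\tau$ is *maximal* if no ranking dominates it.

Except in Section 4.2, the set $\Theta$ is given by probability intervals [4]:

$$\Theta=\Big\{v:\ l_i\le v_i\le u_i\text{ for all }i,\quad \sum_i v_i=T\Big\},\qquad T=1.$$

The bounds $0<l_i\le u_i<1$ are rationals written in binary. The intervals are *coherent* if every bound is attained in $\Theta$. In examples we use other totals, with the understanding that all strengths are then divided by the total.

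A strict partial order $Q$ represents imposed preferences: $(a,b)\in Q$ means that $a$ must precede $b$. We write $\mathcal E(Q)$ for the set of E-admissible rankings that respect $Q$. Fixing an initial segment is a special case.

**Example 1.** If every interval contains $1/n$, then $\mathcal E(Q)$ is the set of all linear extensions of $Q$.

Now take positive integers $a_1,\dots,a_m,W$ and put $M=W+1+\max_j a_j$. For $j\le m+1$, give a label $p_j$ the interval $[jM,jM+W]$. For $j\le m$, give a label $q_j$ the precise strength $jM+a_j$. Let the total exceed the sum of the lower bounds by $W$.

Only the order within each pair $\{p_j,q_j\}$ is undetermined. The ranking that places $p_j$ before $q_j$ exactly for $j\in J$ is E-admissible if and only if $\sum_{j\in J}a_j\le W$. Computing $|\mathcal E(\emptyset)|$ exactly therefore includes counting knapsack solutions, which is #P-hard. ♦

## 3. Inference with interval-valued strengths

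**Theorem 1.** *Let $\Theta$ be given by rational probability intervals, let $Q$ be a strict partial order, and let $\varepsilon,\delta\in(0,1)$. Whether $\mathcal E(Q)$ is empty can be decided in polynomial time. If it is not empty, there are randomised algorithms that return:*

*(a) an element of $\mathcal E(Q)$ whose law is within total variation distance $\delta$ of uniform, in time polynomial in the input length and $\log(1/\delta)$;*

*(b) a number that lies between $(1-\varepsilon)|\mathcal E(Q)|$ and $(1+\varepsilon)|\mathcal E(Q)|$ with probability at least $1-\delta$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.*

Condition (2) also makes sense for negative vectors. This lets us use the *reflected instance*, in which $(l,u,T)$ becomes $(-u,-l,-T)$ and $Q$ is reversed. Its E-admissible rankings are the reversals of the original ones. Everything in Sections 3.1 and 3.2 holds for both instances.

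### 3.1. Checking E-admissibility under a partial order

We begin with an easy extension of the tests in [1], which uses their convex-combination argument. Define

$$l^Q_a=\max\{l_b: b=a\text{ or }(a,b)\in Q\},\qquad u^Q_a=\min\{u_b: b=a\text{ or }(b,a)\in Q\}.$$

**Proposition 1.** *The set $\mathcal E(Q)$ is non-empty if and only if $l^Q\le u^Q$ coordinatewise and $\sum_a l^Q_a\le T\le\sum_a u^Q_a$. In that case one of its elements can be found in polynomial time.*

*Proof.* Call $v$ monotone if $v_a\ge v_b$ for all $(a,b)\in Q$. Sorting a monotone vector, with ties broken by a linear extension of $Q$, gives a ranking that respects $Q$. Thus $\mathcal E(Q)$ is non-empty exactly when $\Theta$ contains a monotone vector.

Any such vector satisfies $l^Q\le v\le u^Q$, which proves necessity. Conversely, $l^Q$ and $u^Q$ are monotone, and the conditions give $l\le l^Q\le u^Q\le u$. Some convex combination of these two vectors has sum $T$, and we sort it. ∎

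Assume from now on that $\mathcal E(Q)\neq\emptyset$. Let $\Omega$ be the set of rankings that respect the relation

$$R=Q\cup\{(a,b):l_a>u_b\}.$$

Equivalently, $\tau\in\Omega$ if it respects $Q$ and

$$\max_{j\ge k}l_{\tau(j)}\le\min_{j\le k}u_{\tau(j)}\quad\text{for every }k. \tag{3}$$

Put

$$L(\tau)=\sum_{k=1}^n\max_{j\ge k}l_{\tau(j)},\qquad U(\tau)=\sum_{k=1}^n\min_{j\le k}u_{\tau(j)}.$$

Applying Proposition 1 to total orders gives

$$\mathcal E(Q)=\{\tau\in\Omega: L(\tau)\le T\le U(\tau)\}. \tag{4}$$

Reflection reverses the rankings in $\Omega$ and turns $(L,U)$ into $(-U,-L)$.

Let $\tau_0$ be obtained by sorting $l^Q$ as in the proof above. Since $l\le l^Q\le u$, we have $\tau_0\in\Omega$ and $L(\tau_0)\le\sum_a l^Q_a$. Every $\tau$ respecting $Q$ has $L(\tau)\ge\sum_a l^Q_a$. So $\tau_0$ minimises $L$ on $\Omega$, and $L(\tau_0)\le T$.

### 3.2. Tilting the linear extensions

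Drawing uniformly from $\Omega$ and testing (4) can take exponential time. Indeed, in Example 1 with $a_j=W=1$, we have $|\Omega|=2^m$ but $|\mathcal E(\emptyset)|=m+1$. We therefore consider, for $\theta\ge0$, the distribution

$$\pi_\theta(\tau)=\frac{e^{-\theta L(\tau)}}{Z_\theta}\quad(\tau\in\Omega),\qquad Z_\theta=\sum_{\tau\in\Omega}e^{-\theta L(\tau)}.$$

Write $\tau^k$ for $\tau$ with positions $k$ and $k+1$ exchanged. For $A\subseteq\Omega$, let

$$\partial A=\{(\tau,k):\tau\in A,\ \tau^k\in\Omega\setminus A\}.$$

The following inequality is the key step. Its constant does not depend on the intervals, on $Q$ or on $\theta$.

**Proposition 2.** *For all $\theta\ge0$ and $A\subseteq\Omega$,*

$$\sum_{(\tau,k)\in\partial A}k\,\min\{\pi_\theta(\tau),\pi_\theta(\tau^k)\}\ \ge\ \tfrac12\,\pi_\theta(A)\big(1-\pi_\theta(A)\big).$$

It is proved in Appendix A.1. Its first consequence is that $\pi_\theta$ can be sampled.

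Let $N=n(n-1)/2$ and consider the following Markov chain on $\Omega$. With probability $1/2$, stay at $\tau$. Otherwise choose $k\in\{1,\dots,n-1\}$ with probability $k/N$. If $\tau^k\in\Omega$, move there with probability $\min\{1,e^{-\theta(L(\tau^k)-L(\tau))}\}$. In all other cases, stay at $\tau$.

**Proposition 3.** *Started at $\tau_0$, this chain is within total variation distance $\delta$ of $\pi_\theta$ after $\lceil32n^4(n\ln n+\ln(1/\delta))\rceil$ steps.*

*Proof.* The chain is lazy and reversible with respect to $\pi_\theta$. The stationary flow out of $A$ is the sum in Proposition 2 divided by $2N$. If $\pi_\theta(A)\le1/2$, this flow is at least $\pi_\theta(A)/(8N)$. So the conductance satisfies $\Phi\ge1/(4n^2)$.

A lazy reversible chain has spectral gap at least $\Phi^2/2$ [20]. Its distance from stationarity after $t$ steps from $\tau_0$ is therefore at most $\pi_\theta(\tau_0)^{-1/2}e^{-t\Phi^2/2}$. Finally, $\pi_\theta(\tau_0)\ge1/n!$ because $\tau_0$ minimises $L$. ∎

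Define a *trial* as follows. Draw $\tau$ from $\pi_\theta$ and, if $\tau\in\mathcal E(Q)$, accept it with probability $e^{-\theta(T-L(\tau))}$. Each element of $\mathcal E(Q)$ is drawn and accepted with the same probability $e^{-\theta T}/Z_\theta$, so an accepted ranking is uniform.

The second consequence of Proposition 2 bounds the acceptance probability in terms of

$$\psi(\theta)=\pi_\theta(L>T).$$

**Proposition 4.** *A trial accepts with probability at least $\psi(\theta)(1-\psi(\theta))/n^2$.*

*Proof.* We first show that $L(\tau^k)\le U(\tau)$ whenever $\tau,\tau^k\in\Omega$, by comparing the $r$-th terms of the two sums. If $r\ne k+1$, the two rankings have the same set of labels in positions $r,\dots,n$, and we use (3) for $\tau$. If $r=k+1$, they have the same set of labels in positions $1,\dots,r$, and we use (3) for $\tau^k$.

Now take $A=\{\tau\in\Omega:L(\tau)\le T\}$. For $(\tau,k)\in\partial A$ we obtain

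$$L(\tau)\le T<L(\tau^k)\le U(\tau).$$

Hence $\tau\in\mathcal E(Q)$ and $\pi_\theta(\tau^k)\le e^{-\theta T}/Z_\theta$. Proposition 2 gives

$$N\,|\mathcal E(Q)|\,\frac{e^{-\theta T}}{Z_\theta}\ \ge\ \tfrac12\psi(\theta)(1-\psi(\theta)).$$

The left-hand side is $N$ times the acceptance probability, and $2N\le n^2$. ∎

### 3.3. Sampling and counting the E-admissible rankings

It remains to choose $\theta$. Let $d$ be the product of the denominators of the bounds, and put

$$\theta_{\max}=d(n^2+2),\qquad I=\lceil\log_2(10n\theta_{\max})\rceil.$$

The integer $I$ is polynomial in the input length. Below, to *estimate* a probability means to approximate it within $0.05$ by an empirical frequency.

**Algorithm 1** (draw a ranking from $\mathcal E(Q)$).

1. Estimate $\pi_0(L>T)$ and $\pi_0(U<T)$. If both estimates are at most $0.4$, set $\theta=0$ and go to step 4.
2. If the first estimate is at most $0.4$, pass to the reflected instance, and reverse the output at the end.
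3. Set $[\theta_-,\theta_+]=[0,\theta_{\max}]$. At most $I$ times, estimate $\psi$ at the midpoint $\theta$ and proceed as follows:
   - if the estimate lies in $[0.2,0.4]$, go to step 4;
   - if it is larger, set $\theta_-=\theta$;
   - if it is smaller, set $\theta_+=\theta$.
4. Run at most $\lceil10n^2\ln(4/\delta)\rceil$ trials and return the first accepted ranking.

If a loop runs out, return the ranking supplied by Proposition 1.

*Proof of Theorem 1.* The emptiness test is Proposition 1.

(a) Suppose first that all draws from the distributions $\pi_\theta$ and all coin tosses are exact. By Hoeffding's inequality, $O(\log(I/\delta))$ draws per estimate make all estimates accurate with probability at least $1-\delta/4$. Assume that they are.

If step 1 leads directly to step 4, then (4) gives $\pi_0(\mathcal E(Q))\ge1-0.45-0.45=0.1$. This is the acceptance probability of a trial.

Otherwise we have $\psi(0)>0.35$ after step 2. Since $L(\tau)>T$ implies $L(\tau)\ge T+1/d$, and since $Z_\theta\ge e^{-\theta L(\tau_0)}\ge e^{-\theta T}$,

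$$\psi(\theta_{\max})\le n!\,e^{-\theta_{\max}/d}\le e^{-2}<0.25.$$

Step 3 therefore maintains $\psi(\theta_-)>0.35$ and $\psi(\theta_+)<0.25$. The values of $L$ lie in an interval of length $n$, so

$$|\psi'(\theta)|=|\operatorname{Cov}_{\pi_\theta}(\mathbf 1_{L>T},L)|\le n.$$

It follows that $\theta_+-\theta_->1/(10n)$ throughout. This cannot survive $I$ halvings, so step 4 is reached, with $\psi(\theta)\in[0.15,0.45]$. By Proposition 4, a trial then accepts with probability at least $1/(10n^2)$.

In both cases, all trials fail with probability at most $\delta/4$. The output is thus within $\delta/2$ of uniform.

The number of draws is at most some $M$ that is polynomial in the input length and $\log(1/\delta)$. Replace each draw by a fresh run of the chain with accuracy $\delta/(4M)$. This adds at most $\delta/4$ to the error, and takes polynomially many steps by Proposition 3.

Every $\theta$ used has polynomial bit length. Hence every coin probability is either a rational of polynomial length or of the form $e^{-r}$ for such a rational $r\ge0$. It can be computed within $2^{-s}$ in time polynomial in $s$ and that length: for $e^{-r}$, use $0$ if $r>s$ and the Taylor series otherwise. A polynomially bounded $s$ makes the total error of all coins at most $\delta/4$. Membership in $\mathcal E(Q)$ is tested exactly, so the output always belongs to it.

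(b) Set $Q_0=Q$. At stage $r=1,\dots,n$, draw $O(n^4\varepsilon^{-2}\log(n/\delta))$ rankings from $\mathcal E(Q_{r-1})$, using (a) with accuracy $\varepsilon/(4n^2)$. Choose the label seen most often in position $r$, and let $f_r\ge1/n$ be its frequency. Let $Q_r$ additionally require that this label precede all labels not yet chosen. The set $\mathcal E(Q_r)$ is non-empty, since it contains one of the samples.

Put $\rho_r=|\mathcal E(Q_r)|/|\mathcal E(Q_{r-1})|$. By Hoeffding's inequality and a union bound over all labels and stages, with probability at least $1-\delta$ we have $|\rho_r-f_r|\le\varepsilon/(2n^2)$ for every $r$. In that case $|\rho_r/f_r-1|\le\varepsilon/(2n)$.

We output $\prod_r f_r^{-1}$. Since $|\mathcal E(Q_n)|=1$, this equals $|\mathcal E(Q)|\prod_r(\rho_r/f_r)$. The last product lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. ∎

In label ranking, two uses of Theorem 1(b) give the proportion $|\mathcal E(Q)|/|\mathcal E(\emptyset)|$ of predicted rankings that agree with a set $Q$ of preferences. The error is relative, even when this proportion is exponentially small.

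## 4. Limits of efficient inference

### 4.1. Maximality

By (4), E-admissibility under intervals is easy to check. Maximality behaves differently.

**Theorem 2.** *Given coherent probability intervals with rational bounds written in binary, and a ranking $\tau$, it is coNP-hard to decide whether $\tau$ is maximal.*

The proof is in Appendix A.2. Unless P = NP, the tests of [1] and the emptiness test of Theorem 1 therefore have no polynomial-time counterpart for maximality.

### 4.2. Beyond intervals

A belief function assigns masses summing to one to a list of focal sets. Its credal set consists of the vectors obtained by sharing each mass among the elements of its focal set.

**Proposition 5.** *Let $\Theta$ range over the credal sets of belief functions with rational masses, positive mass on every singleton, and focal sets of size at most two. Unless NP = RP, no algorithm approximates $|\mathcal E(\emptyset)|$ with the guarantee of Theorem 1(b).*

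*Proof.* Unless NP = RP, no such algorithm exists for the number of independent sets of a graph [8]. Isolated vertices only double this number, so consider a graph on $\{1,\dots,m\}$ with degrees $d_i\ge1$.

Introduce labels $p_i$ and $q_i$. Before normalisation, give mass $mi$ to $\{p_i\}$, mass $mi+d_i-1/3$ to $\{q_i\}$, and mass $1$ to $\{p_i,p_j\}$ for each edge $ij$. The strengths of $p_i$ and $q_i$ lie in $[mi,mi+m-1]$. An E-admissible ranking is thus determined by the set $J$ of indices $i$ for which $p_i$ precedes $q_i$.

If $i\in J$, then $p_i$ must receive at least $2/3$ from each incident edge. So $J$ is independent. Conversely, let $J$ be independent. Give each edge that meets $J$ entirely to its endpoint in $J$, and split the other edges equally. Then $p_i$ receives $d_i$ from its edges if $i\in J$, and at most $d_i/2<d_i-1/3$ otherwise. The E-admissible rankings are therefore in bijection with the independent sets. ∎

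## 5. Conclusions and perspectives

With interval-valued strengths, the set of E-admissible rankings can be approximately counted and sampled in polynomial time, under any imposed partial order. For the same models, exact counting is #P-hard and testing maximality is coNP-hard.

We have not optimised the exponents or run experiments, and faster chains such as that of [22] may have tilted versions. The reduction behind Theorem 2 uses exponentially small perturbations. It leaves open whether maximality can be tested efficiently up to a fixed tolerance, and whether the exact problem belongs to coNP.

## Appendix A. Proofs

### A.1. Proof of Proposition 2

Let $x,y$ be distinct interior points of a convex body $K$. Let $x',y'$ be the ends of the chord through them, in the order $x',x,y,y'$. Their cross-ratio distance is

$$d_K(x,y)=\frac{|x-y|\,|x'-y'|}{|x'-x|\,|y-y'|}.$$

We use the following result [15, Theorem 2.5]. *If a probability measure $\mu$ has a log-concave density with support $K$, and $S_1,S_2,S_3$ is a measurable partition of $K$, then*

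$$\mu(S_3)\ge d_K(S_1,S_2)\,\mu(S_1)\,\mu(S_2), \tag{5}$$

*where $d_K(S_1,S_2)$ is the infimum of $d_K$ over $S_1\times S_2$.*

Write $\pi=\pi_\theta$. We may assume $\emptyset\ne A\ne\Omega$.

**Step 1: a log-concave representation.** Consider the convex cone

$$C=\{x\in\mathbb R_{\ge0}^n:x_a\le x_b\text{ for all }(a,b)\in R\}.$$

Up to a null set, it is the disjoint union of the chambers

$$C_\tau=\{x:0<x_{\tau(1)}<\dots<x_{\tau(n)}\},\qquad\tau\in\Omega.$$

Let $H(x)$ be the area of the union of the rectangles $[0,x_i]\times[0,e^{\theta l_i}]$. Slicing horizontally, with $\max\emptyset=0$, gives

$$H(x)=\int_0^\infty\max\{x_i:e^{\theta l_i}>s\}\,ds,$$

so $H$ is convex. On $C_\tau$, slicing vertically gives $H(x)=\sum_k\Gamma_k(\tau)g_k$, where

$$g_k=x_{\tau(k)}-x_{\tau(k-1)},\qquad \Gamma_k(\tau)=\max_{j\ge k}e^{\theta l_{\tau(j)}},$$

and $x_{\tau(0)}=0$. The map $x\mapsto g$ sends $C_\tau$ onto the positive orthant and preserves volume. Hence

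$$\int_{C_\tau}e^{-H(x)}\,dx=\prod_k\Gamma_k(\tau)^{-1}=e^{-\theta L(\tau)}.$$

So $e^{-H}/Z_\theta$ is a log-concave probability density on $C$, and its measure $\mu$ satisfies $\mu(C_\tau)=\pi(\tau)$. Conditionally on $C_\tau$, the gaps $g_k$ are independent exponential variables with rates $\Gamma_k(\tau)$.

**Step 2: the mass near the boundary of $A$.** Fix $\eta>0$. Call a position $k<n$ *tight* at $x\in C_\tau$ if $g_{k+1}\le\eta x_{\tau(k)}$. Let $B_\eta$ consist of the points $x\in C_\tau$, for $\tau\in A$, that have either at least two tight positions or a tight position $k$ with $(\tau,k)\in\partial A$.

Conditioning on $g_1,\dots,g_k$ and using $\Gamma_1(\tau)\ge\dots\ge\Gamma_n(\tau)$, we get

$$\mu(k\text{ tight}\mid C_\tau)\le\eta\,\Gamma_{k+1}(\tau)\sum_{j\le k}\frac1{\Gamma_j(\tau)}\le\eta k\,\frac{\Gamma_{k+1}(\tau)}{\Gamma_k(\tau)}.$$

Let $\tau^k\in\Omega$. The rates of $\tau$ and $\tau^k$ can differ only at index $k+1$, so

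$$\pi(\tau)\Gamma_{k+1}(\tau)=\pi(\tau^k)\Gamma_{k+1}(\tau^k).$$

Moreover, $\Gamma_k(\tau)=\max\{\Gamma_{k+1}(\tau),\Gamma_{k+1}(\tau^k)\}$. Together these give

$$\pi(\tau)\frac{\Gamma_{k+1}(\tau)}{\Gamma_k(\tau)}=\min\{\pi(\tau),\pi(\tau^k)\}.$$

For $k<k'$, conditioning on $g_1,\dots,g_{k'}$ gives

$$\mu(k,k'\text{ tight}\mid C_\tau)\le\eta\,\Gamma_{k'+1}(\tau)\,\mathbb E\big[x_{\tau(k')}\mathbf 1_{k\text{ tight}}\mid C_\tau\big].$$

This is $o(\eta)$ as $\eta\to0$, by dominated convergence. Summing over the finitely many rankings and positions,

$$\mu(B_\eta)\le\eta\sum_{(\tau,k)\in\partial A}k\min\{\pi(\tau),\pi(\tau^k)\}+o(\eta). \tag{6}$$

**Step 3: separation.** Put

$$S_1=\Big(\bigcup_{\tau\in A}C_\tau\Big)\setminus B_\eta,\qquad S_2=\bigcup_{\tau\in\Omega\setminus A}C_\tau.$$

Let $x\in S_1\cap C_\tau$ and $y\in S_2$. We claim that one of the ratios $x_i/y_i$ or $y_i/x_i$ exceeds $\sqrt{1+\eta}$.

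Suppose not. The two points lie in different chambers, so some pair $a,b$ has $x_a<x_b$ and $y_a>y_b$. Every such pair satisfies

$$x_b\le\sqrt{1+\eta}\;y_b<\sqrt{1+\eta}\;y_a\le(1+\eta)x_a.$$

All positions from that of $a$ up to the one just before $b$ are then tight at $x$. But $x$ has at most one tight position $k$, so the only such pair is $(\tau(k),\tau(k+1))$. Thus $y\in C_{\tau^k}$ and $(\tau,k)\in\partial A$. This puts $x$ in $B_\eta$, a contradiction.

Let $K=C\cap[0,r]^n$, and let $x\in S_1$ and $y\in S_2$ be interior points of $K$. Since $d_K$ is symmetric, we may suppose that $y_i/x_i>\sqrt{1+\eta}$. As $x'_i\ge0$,

$$d_K(x,y)\ge\frac{|x-y|}{|x'-x|}=\frac{y_i-x_i}{x_i-x'_i}\ge\sqrt{1+\eta}-1.$$

Apply (5) to $\mu$ conditioned on $K$, with $S_1$ and $S_2$ restricted to the interior of $K$. Letting $r\to\infty$ gives

$$\mu(B_\eta)\ge\big(\sqrt{1+\eta}-1\big)\big(\pi(A)-\mu(B_\eta)\big)\big(1-\pi(A)\big).$$

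Combine this with (6), divide by $\eta$ and let $\eta\to0$. ∎

### A.2. Proof of Theorem 2

We reduce from the NP-complete problem Subset Sum [9]. Given positive integers $a_1,\dots,a_m$ with sum $a$ and an integer $0<W<a$, it asks whether some $J$ has $\sum_{j\in J}a_j=W$. We construct a ranking $\tau$ that is dominated exactly when such a $J$ exists.

Forcing an equality by two opposing scenarios is a standard device in robust optimisation [12]. Here the two scenarios arise as two local minima of a probability ratio over $\Theta$.

**Step 1: the instance.** Put

$$b=\frac{11}{m(m+1)},\qquad\gamma=\frac1{10^{12}m^5a^2},\qquad h=10^5\gamma a,$$

$$\alpha_j=10080\,\gamma a_j,\qquad\beta_j=\tfrac{253}2\,\gamma a_j\,j^2b,$$

$$\xi=144\gamma(218a+35W+1),\qquad\zeta=288\gamma(288a-35W+1).$$

Since $j^2b<11$, each of $\beta_j+\sum_i\alpha_i$, $\xi+\sum_i\alpha_i$ and $\zeta$ lies in $(0,h]$. Also $b\ge m^{-2}$ and $h\le10^{-7}m^{-5}$.

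There are $2m+4$ labels, of total strength $108$:

| Label | Strength |
|---|---|
| $p_j$, for $j\le m$ | $[jb-\beta_j,\ jb-\beta_j+\alpha_j]$ |
| $q_j$, for $j\le m$ | $jb+\beta_j$ |
| $x$ | $[13+\xi,\ 37-\zeta]$ |
| $y$ | $[12+\zeta,\ 36-\xi]$ |
| two interchangeable labels $c$ | $24$ each |

Write $v_{p_j}=jb-\beta_j+e_j$ and $e=\sum_je_j$. The labels $p_j,q_j$ have total strength $11+e$. Put $t=11+e+v_x=60-v_y$. Then $\Theta$ is parametrised by

$$0\le e_j\le\alpha_j,\qquad24+e+\xi\le t\le48-\zeta. \tag{7}$$

The upper bounds on $v_x$ and $v_y$ follow from (7). All bounds are attained, so the intervals are coherent. The instance has polynomial length.

In this proof we list rankings **from worst to best**. Let

$$\tau=(p_1,q_1,\dots,p_m,q_m,x,y,c,c).$$

**Step 2: the rankings that could dominate $\tau$.** Consider the blocks $\{p_1,q_1\},\dots,\{p_m,q_m\}$, followed by the *core* formed by the last four labels. The strengths in block $j$ are within $h$ of $jb\le11/2$, and those in the core exceed $12$. So strengths increase strictly from block to block, throughout $\Theta$.

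Exchanging adjacent labels that violate the block order increases $P_v$ for every $v\in\Theta$. If $\tau$ is dominated, it is therefore dominated by a ranking $\sigma$ that respects the block order. Such a $\sigma$ is specified by the order of its core and by the set $J$ of pairs that it reverses. By (1),

$$\frac{P_v(\sigma)}{P_v(\tau)}=\frac{60\cdot84\cdot t}{s_1s_2s_3}\ \prod_{j\in J}\frac{j^2b-\beta_j+\sum_{i\le j}e_i}{j^2b+\beta_j+\sum_{i<j}e_i}, \tag{8}$$

where $s_k$ is $11+e$ plus the strengths of the $k$ worst core labels of $\sigma$.

Take $e=0$, so that the product over $J$ is at most one. At $(v_x,v_y)=(36,13)$, every core beginning with $x$ has $s_1s_2s_3\ge47\cdot60\cdot84=60\cdot84\cdot t$. At $(v_x,v_y)=(14,35)$ we have $60\cdot84\cdot t=126000$, whereas $s_1s_2s_3$ is

- at least $46\cdot60\cdot84=231840$ if the core begins with $y$;
- at least $35\cdot59\cdot73=150745$ if it begins with $c,c$ or with $c,y$;
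- equal to $35\cdot49\cdot84=144060$ if it is $(c,x,y,c)$.

Both test points belong to $\Theta$, so none of these rankings dominates $\tau$. Only the core $(c,x,c,y)$ remains. For it, the first factor in (8) is

$$\frac{5040\,t}{(35+e)(t+24)(t+48)}. \tag{9}$$

**Step 3: the two scenarios.** For fixed $e_1,\dots,e_m$, the reciprocal of (9) is convex in $t$. The minimum of (8) is thus attained at $t=24+e+\xi$ or at $t=48-\zeta$.

Expression (9) equals one at both $(e,t)=(0,24)$ and $(e,t)=(0,48)$. We expand its logarithm about these two points. In the product over $J$, we expand the logarithm of each numerator and denominator about $j^2b$.

In either scenario, the logarithm of (8) is a signed sum of at most $2m+4$ terms $\ln(1+z)$, with $|z|\le h/b\le1/2$. Since $|\ln(1+z)-z|\le z^2$ in this range, linearising these terms causes an error of at most

$$(2m+4)m^4h^2\le0.06\,\gamma.$$

Put $w=\sum_{j\in J}a_j$. We have $\frac1{24}-\frac1{48}-\frac1{72}=\frac1{144}$ and $\frac1{48}-\frac1{72}-\frac1{96}=-\frac1{288}$. The two linearised logarithms are therefore

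$$F_1=\frac\xi{144}-\frac{218\,e}{10080}-253\gamma w+\sum_{j\in J}\frac{e_j}{j^2b},$$

$$F_2=\frac\zeta{288}-\frac{288\,e}{10080}-253\gamma w+\sum_{j\in J}\frac{e_j}{j^2b}.$$

Since $1/(j^2b)>1/11>288/10080$, the coefficient of $e_j$ in both forms is positive for $j\in J$ and negative otherwise. Both are minimised by taking $e_j=0$ for $j\in J$ and $e_j=\alpha_j$ for $j\notin J$. Then $e=10080\gamma(a-w)$, and

$$\min F_1=\gamma\big(1+35(W-w)\big),\qquad\min F_2=\gamma\big(1-35(W-w)\big).$$

Consequently,

$$\Big|\min_{v\in\Theta}\ln\frac{P_v(\sigma)}{P_v(\tau)}-\gamma\big(1-35|W-w|\big)\Big|\le0.06\,\gamma.$$

As $W-w$ is an integer, $\sigma$ dominates $\tau$ if and only if $w=W$. So $\tau$ is maximal exactly when the Subset Sum instance has no solution. ∎
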